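# Approximate Minimizers of Inf-Contractible Functions: A Sharp Smoothness Threshold in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an approximate minimizer can be chosen continuously in the objective function when convexity is replaced by contractibility of the strict sublevel sets. We consider families of coercive functions on $\mathbb R^n$ which have this property and coincide outside a ball. If $n\ge2$ and the family is bounded in $C^{n-1,1}$ on each ball, a Lipschitzian choice exists for every tolerance. If $n\ge14$ and $0<\alpha<1$, we construct a compact family, bounded in $C^{n-1,\alpha}$ on each ball, which admits no continuous choice with tolerance 1. Consequently, the pointwise stability of well-conditioned inf-connected problems cannot be made uniform by passing to approximate solutions.

**Key Words.** Approximate solutions, conditioning, continuous selections, inf-connected functions, K-theory, Sard theorem, sensitivity analysis.

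## 1. Introduction

The stability theory of convex minimization has two parts. When a problem is well conditioned, its conditioner controls the displacement of the exact minimizers (Ref. 1). Without any conditioning, the sets of approximate minimizers still vary in a Lipschitzian way (Ref. 2). Penot (Ref. 3) extended the first part to inf-connected functions, that is, functions with connected sublevel sets. His estimate for minimizers is one-sided and of Stepanov type: it holds at a given function, with data depending on that function.

We study how far the second part extends under topological assumptions on the sublevel sets. We ask only for one $\epsilon$-minimizer depending continuously on the function. For quasiconvex functions, a partition of unity provides it. For inf-connected functions, a loop in a sublevel set may prevent it (Example 2.1).

The natural assumption is therefore that all nonempty strict sublevel sets are contractible. By a theorem of Uspenskij (Ref. 4), this suffices on every finite-dimensional compact family. However, a class of problems described by bounds on derivatives is infinite dimensional.

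For such classes, the answer depends on smoothness. Consider coercive functions on $\mathbb R^n$ which coincide outside a ball. For $n\ge2$, a bound in $C^{n-1,1}$ yields a Lipschitzian choice (Theorem 2.1). For $n\ge14$, no bound in $C^{n-1,\alpha}$ with $\alpha<1$ guarantees even a continuous one (Theorem 5.1). The threshold is that of the Sard theorem in the form given by Bates (Ref. 5).

The closest earlier examples are topological. Uspenskij's theorem has a converse, in which the contractible sets may lie in infinite-dimensional spaces. Taylor (Ref. 6) used maps of Adams (Ref. 7) to build a cell-like map which is not a shape equivalence. Dranishnikov (Ref. 8) used K-theory to obtain dimension-raising cell-like maps with finite-dimensional domains. From these works we borrow the idea of a K-theory class surviving in an inverse limit. We also use the packing idea behind Whitney's function (Ref. 9).

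The additional difficulty here is to make the sublevel sets contractible at every level, in a fixed dimension, and with optimal regularity. To our knowledge, the counterexample is new even for continuous functions.

Section 2 contains the positive result. Section 3 constructs nested tubes, Section 4 turns them into functions whose singularities form a Cantor set, and Section 5 smooths these functions by a change of variables.

## 2. Inf-Contractible Functions and Solvers

For a continuous coercive function $f:\mathbb R^n\to\mathbb R$, we write $m_f=\min f$ and $[f<t]=\{z:f(z)<t\}$. We call $f$ *inf-contractible* if $[f<t]$ is contractible for every $t>m_f$. Such a function is inf-connected, because each nonempty set $[f\le t]$ is a decreasing intersection of compact connected sets.

Let $k\ge0$ be an integer and let $0<\alpha\le1$. A family $\mathcal F$ of inf-contractible functions is *admissible of class $C^{k,\alpha}$* if its members coincide outside some ball and are uniformly bounded in $C^{k,\alpha}$ on each ball.

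We give $\mathcal F$ the distance $\|f-g\|_\infty$. The epigraphical distances $d_R$ of Ref. 3 would give the same results. Indeed, for $R$ large and a common Lipschitz constant $L$ on a large ball,
$$d_R(f,g)\le\|f-g\|_\infty\le(1+L)\,d_R(f,g),\qquad f,g\in\mathcal F.$$

An *$\epsilon$-solver* on $\mathcal F$ is a map $p:\mathcal F\to\mathbb R^n$ such that
$$f(p(f))<m_f+\epsilon,\qquad f\in\mathcal F.$$

**Example 2.1.** On $\mathbb R^2$, let $f_a(z)=(|z|^2-1)^2-\langle a,z\rangle$, with $|a|\le1$. Every local minimizer is global, so $f_a$ is inf-connected. If $f_a(p(a))<m_{f_a}+1$, then $p(a)\ne0$, and $\langle a,p(a)\rangle>0$ when $|a|=1$. By degree theory, $p$ cannot be continuous.

We shall use three standard facts.

- **(T1)** A nonempty open subset $U$ of a manifold is contractible if the inclusion into $U$ of each compact subset is null-homotopic.
- **(T2)** If $A$, $B$, and $A\cap B$ are contractible open subsets of $\mathbb R^n$, then $A\cup B$ is contractible.
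- **(T3)** Let $M$ be a manifold and let $U\subset M\times\mathbb R$ be open. If the slices of $U$ are intervals, the projection of $U$ onto its image in $M$ is a homotopy equivalence.

The first two follow from the Whitehead theorem. For the third, take a section by a partition of unity and move along the slices.

**Theorem 2.1.** Let $n\ge2$ and let $\mathcal F$ be admissible of class $C^{n-1,1}$. Then, for every $\epsilon>0$, there is a Lipschitzian $\epsilon$-solver on $\mathcal F$.

**Proof.** Let $f$ be a uniform limit of members of $\mathcal F$. Any compact subset of $[f<t]$ lies in some set $[g<t']\subset[f<t]$ with $g\in\mathcal F$. By (T1), $f$ is inf-contractible. By the Ascoli theorem, we may therefore suppose that $\mathcal F$ is compact; convergence in $\mathcal F$ implies uniform convergence of the gradients. Write $\tilde f=f-m_f$.

Fix $f_0\in\mathcal F$. The critical values of a $C^{n-1,1}$ function on $\mathbb R^n$ form a null set (Ref. 5), so $\tilde f_0$ has a regular value $t\in(0,\epsilon)$. Choose $\delta\in(0,t/2)$ and a smooth compactly supported vector field $V$ such that
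$$\langle\nabla f_0,V\rangle\le-2\quad\text{on }[\,|\tilde f_0-t|\le2\delta\,].$$
For $f$ in an open neighborhood $\mathcal O$ of $f_0$, we have $\|\tilde f-\tilde f_0\|_\infty<\delta$, and $\langle\nabla f,V\rangle<0$ on this band. Hence the forward flow of $V$ preserves $[\tilde f<t]$, and
$$\Omega':=[\tilde f_0<t-\delta]\subset[\tilde f<t]\subset[\tilde f_0<t+\delta]=:\Omega.$$
At time $\delta$, the flow maps $\Omega$ into $\Omega'$. Following it by a contraction of $\Omega'$ gives a homotopy $H:\Omega\times[0,1]\to\Omega$ from the identity to a constant. This one homotopy preserves $[\tilde f<t]$ for every $f\in\mathcal O$.

Cover $\mathcal F$ by such neighborhoods $\mathcal O_1,\dots,\mathcal O_l$, with levels $t_1\le\dots\le t_l$, homotopies $H_i$, and end points $z_i$. Take continuous functions $\lambda_i:\mathcal F\to[0,1]$, supported in $\mathcal O_i$, such that the interiors of the sets $[\lambda_i=1]$ cover $\mathcal F$.

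Let $P_i^f$ be $H_i(\cdot,\lambda_i(f))$ if $f\in\mathcal O_i$, and the identity otherwise. It maps $[\tilde f<t_i]$ into itself, and it is jointly continuous in $f$ and the point. Set
$$p(f)=P_l^f\circ\dots\circ P_{i+1}^f(z_i),\qquad\text{where }\lambda_i(f)=1.$$
The composition is defined because the levels are ordered. It does not depend on the choice of $i$, because $P_j^f\equiv z_j$ when $\lambda_j(f)=1$. Thus $p$ is continuous and $\tilde f(p(f))<t_l<\epsilon$.

Since $\mathcal F$ is compact, $p$ is a uniform limit of Lipschitzian maps. Those close enough to $p$ are $\epsilon$-solvers. □

## 3. Nested Tubes over a Compact Parameter Space

We denote complex K-theory by $K^*$ and fix a generator $\iota$ of $K^1(S^3)$. Let $W=S^7\cup_5e^8$ be obtained by attaching a cell by a map of degree 5, so that $\tilde K^0(W)=\mathbb Z/5$.

We use the following classical fact. An element of order 5 in $\pi_{10}(S^3)$ extends to a map
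$$\nu:W\wedge S^3=S^{10}\cup_5e^{11}\longrightarrow S^3,$$
and $\nu^*\iota$ generates $K^1(W\wedge S^3)=\mathbb Z/5$. This expresses that the stable class $\alpha_1$ has complex $e$-invariant of order 5; see Ref. 7, Section 12.

Put $\phi_a(x)=\nu(a\wedge x)$. Each $\phi_a:S^3\to S^3$ is null-homotopic, since $W$ is path connected. The map $\phi:W\times S^3\to S^3$ satisfies
$$\phi^*\iota=\eta\times\iota,\tag{1}$$
where $\eta$ generates $\tilde K^0(W)$.

**Lemma 3.1.** There is a continuous map $\mu:W\times W\to W$ such that $\phi_{\mu(a,b)}$ and $\phi_b\circ\phi_a$ are homotopic, continuously in $(a,b)$. Moreover, $\mu^*\eta=\eta\times\eta$.

**Proof.** Write $W=W'\wedge S^1\wedge S^3$, where $W'=S^3\cup_5e^4$. For $b=b'\wedge t\wedge z$, set
$$\mu(a,b)=b'\wedge t\wedge\phi_a(z).$$
View $S^1\wedge S^3\wedge S^3$ as the one-point compactification of $\mathbb R^7$. The maps
$$(t,z,x)\mapsto(t,\phi_a(z),x),\qquad(t,z,x)\mapsto(t,z,\phi_a(x))$$
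are conjugate by $(t,z,x)\mapsto(-t,x,z)$, which belongs to $SO(7)$. A path in $SO(7)$ gives a pointed homotopy between them. Smash it with the identity of $W'$ and compose with $\nu$ to obtain the first assertion. The second follows from (1). □

Let $Y$ be the compact metrizable space of families $y=(y_w)$ of points of $W$, indexed by the finite binary words, such that
$$y_w=\mu(y_{w0},y_{w1})\quad\text{for all }w.$$
We write $y^w=(y_{ww'})_{w'}\in Y$. Let $\eta_Y$ be the pullback of $\eta$ under $y\mapsto y_\emptyset$.

**Lemma 3.2.** The class $\eta_Y\in K^0(Y)$ is nonzero.

**Proof.** The space $Y$ is the inverse limit of the spaces $W^{2^j}$, so $K^0(Y)$ is the direct limit of the groups $K^0(W^{2^j})$. At stage $j$, the class is the external power $\eta^{\times2^j}$. The reduction of $\eta$ modulo 5 is nonzero. By the Künneth isomorphism for K-theory modulo 5, all its external powers are nonzero. □

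We now realize Lemma 3.1 by embeddings. From here on, families of smooth maps and of smooth isotopies are understood to be continuous in their parameters for the $C^\infty$ topology. After a small deformation, $\phi$ and the homotopy of Lemma 3.1 are such families. We extend $\phi_a$ to $\mathbb R^4\setminus\{0\}$ by $\phi_a(x)=\phi_a(x/|x|)$.

Let $d\ge12$ and identify $S^d$ with $\mathbb R^d\cup\{\infty\}$ by stereographic projection. Write points of $\mathbb R^d$ as $(x,u,v,x')$, with $x,u,v\in\mathbb R^4$. Let $T$ be the closed $1/2$-neighborhood of the core $S^3\times\{0\}$. The map $\pi:T\to S^3$ given by $x/|x|$ is a homotopy equivalence.

Let $\Lambda:T\to T$ halve the distance to the core along normal segments. With $\tau=1/20$, define
$$e_a(x,u,v,x')=(\phi_a(x)+\tau u,\ \tau v,\ \tau x,\ \tau x').$$
This embeds $T$ into $\Lambda T$, and $\pi e_a=\phi_a$ on the core. In particular, $e_a:T\to T$ is null-homotopic.

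**Lemma 3.3.** The maps $\Lambda$ and $e_a$ extend to diffeomorphisms of $S^d$. There are also diffeomorphisms $h=h_{a,b}$, supported in $\operatorname{int}T$, such that
$$e_{\mu(a,b)}=h\Lambda e_b\Lambda e_a\Lambda\quad\text{on }T.\tag{2}$$
All these diffeomorphisms are joined to the identity by isotopies depending continuously on the parameters.

**Proof.** We use isotopy extension with parameters (Ref. 10): a compact family of isotopies of embeddings of $T$ into a manifold without boundary is induced by a family of compactly supported ambient isotopies.

The map $\Lambda$ is isotopic to the inclusion. Multiplying $\phi_a$ by a factor decreasing to 0 deforms $e_a$, through embeddings into $\mathbb R^d$, to a linear map with positive determinant. This gives the extensions.

For (2), it suffices to join $e_be_a$ to $e_c$, where $c=\mu(a,b)$, through embeddings into $\operatorname{int}T$. Consider the smooth maps
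$$(x,u,v,x')\mapsto(\Theta(x,u)+\lambda v,\ \lambda x,\ \Xi(x)+\lambda u,\ \lambda x'),$$
with $|\Theta|=1$, $|\Xi|\le\tau$, and $0<\lambda\le\tau$. They send $T$ to within $5\tau/2$ of the core. They are embeddings, since one recovers $x$, $u$, $v$, $x'$ smoothly in this order.

The map $e_be_a$ has this form, with
$$\Theta=\phi_b(\phi_a(x)+\tau u),\qquad\Xi=\tau\phi_a,\qquad\lambda=\tau^2.$$
Deform $\Theta$ to $\phi_b\phi_a$ and then, by Lemma 3.1, to $\phi_c$. Deform $\Xi$ to 0 and $\lambda$ to $\tau$. We arrive at $Pe_cP$, where $P$ exchanges $u$ and $v$. Finally, $P\in SO(8)$ is joined to the identity by rotations of $(u,v)$, and these preserve $T$. □

Given $y\in Y$, put $a=y_0$, $b=y_1$, $c=y_\emptyset$, and
$$h_0=h\Lambda e_b\Lambda,\qquad h_1=h\Lambda.$$
The six sets
$$T_0=e_cT,\quad T_1=h_0e_aT,\quad T_2=h_0T,\quad T_3=h_1e_bT,\quad T_4=h_1T,\quad T_5=T$$
increase, each lying in the interior of the next. Indeed, $T_0=h_0e_a\Lambda T$, $T_2=h_1e_b\Lambda T$, and $T_4=h\Lambda T$.

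Fix a smooth function $\chi:S^d\to[0,1]$ which equals 0 on $\Lambda T$ and 1 outside $\operatorname{int}T$. Set $F_y^0=\chi$ and
$$F_y^{j+1}=\tfrac15\Big(\chi\circ(h_0e_a)^{-1}+F^j_{y^0}\circ h_0^{-1}+\chi\circ(h_1e_b)^{-1}+F^j_{y^1}\circ h_1^{-1}+\chi\circ h^{-1}\Big).\tag{3}$$
By induction, $F_y^j$ takes values in $[0,1]$, vanishes on $T_0$, and equals 1 outside $\operatorname{int}T$. The $l$th summand in (3) vanishes on $T_{l-1}$ and equals 1 outside $\operatorname{int}T_l$. The two summands which depend on $j$ therefore change on disjoint sets, and
$$\|F_y^{j+1}-F_y^j\|_\infty\le5^{-j}.$$

Choose a smooth nonincreasing function $\psi$, with $\psi=1$ on $(-\infty,1/5]$, $\psi=0$ on $[1,\infty)$, and $|\psi'|\le2$. For $0\le r\le1$, put
$$F_{y,r}=\chi+\sum_{j\ge0}\psi(5^jr)(F_y^{j+1}-F_y^j),\qquad F_y=F_{y,0}.$$
This function is jointly continuous in all variables, and $F_{y,1}=\chi$. For $r>0$, it is a convex combination of two consecutive functions $F_y^j$. It is then smooth in $r$ and on $S^d$, with
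$$|\partial_rF_{y,r}|\le2.\tag{4}$$

Let $\ell_i(s)=(s+1+2i)/5$ for $i=0,1$, and let $\operatorname{tr}s=\min(1,\max(0,s))$. Formula (3) remains valid with $F_{y,r/5}$ on the left and $F_{y^i,r}$ on the right. Whenever one summand is positive, all the preceding ones equal 1. Hence
$$\operatorname{tr}\ell_i^{-1}\big(F_{y,r/5}(h_i\theta)\big)=F_{y^i,r}(\theta),\qquad0\le r\le1,\quad\theta\in S^d.\tag{5}$$

Let $E\subset[1/4,3/4]$ be the Cantor set generated by $\ell_0,\ell_1$. Let $\sigma:\mathbb R\to[0,1]$ be its Cantor function. It is continuous, nondecreasing, and locally constant outside $E$, and it satisfies
$$\sigma(\ell_is)=\tfrac12(i+\sigma(s)),\qquad0\le s\le1.\tag{6}$$

**Proposition 3.1.** For $y\in Y$ and $0<t\le1$, the set $[\sigma\circ F_y<t]$ is a contractible open subset of $T$.

**Proof.** This set contains $T_0$ and lies in $T$. For every $y$, we have
$$[F_y=0]\subset T_1\subset T_2\subset[F_y<1].$$
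The middle inclusion is null-homotopic, because $e_a$ is.

Let $Z$ be a nonempty compact subset of $[\sigma\circ F_y<t]$. Choose a word $w$ such that the dyadic interval $\sigma(\ell_w[0,1])$ lies strictly between $\max_Z\sigma\circ F_y$ and $t$. Here $\ell_w$ is the corresponding composition of the maps $\ell_i$. Iterating (5) with $r=0$ gives a diffeomorphism $h_w$ such that
$$\operatorname{tr}\circ\,\ell_w^{-1}\circ F_y=F_{y^w}\circ h_w^{-1}.$$
It follows that
$$Z\subset h_w[F_{y^w}=0]\subset h_w[F_{y^w}<1]\subset[\sigma\circ F_y<t].$$
The middle inclusion is null-homotopic, and (T1) applies. □

## 4. A Family without a Continuous Contraction

The functions $\sigma\circ F_y$ may be singular on a large set. We use two more variables to concentrate the singularities on a Cantor set.

Let $n=d+2\ge14$. Write $z=(\xi,s)\in\mathbb R^{n-1}\times\mathbb R$, and regard $S^d$ as the unit sphere of $\mathbb R^{n-1}$. Fix the following smooth functions.

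- The function $\omega:S^d\to[0,4]$ is a nondecreasing function of the norm on $\mathbb R^d$. It vanishes on the ball $D\supset T$ of radius 2 centered at 0, and it equals 4 near $\infty$.
- The function $\varrho:[0,\infty)\to[0,1]$ is nondecreasing, with $\varrho(u)=u$ for $u\le1/2$ and $\varrho(u)=1$ for $u\ge2$.
- The function $N:\mathbb R\to\mathbb R$ is odd, decreasing on $[-1,1]$, and increasing on $[1,\infty)$. It satisfies $N(1)=-3$ and $N(u)=u-4$ for $u\ge2$.
- The function $\kappa$ is a probability density supported in $[-1,1]$.

For $r>0$, put
$$\Gamma(v,r,s)=v+rN((s-v)/r).$$
Then $|\Gamma-s|\le5r$. Moreover, $\Gamma$ is independent of $v$ on each of the ranges $v\le s-2r$ and $v\ge s+2r$.

For $\xi\ne0$, we use the abbreviations
$$r=\varrho(|\xi|),\qquad\theta=\xi/|\xi|,\qquad v=F_{y,r}(\theta)+\omega(\theta),$$
and we define
$$g_y(\xi,s)=\int\sigma\big(\Gamma(v,r,s)+r\zeta\big)\kappa(\zeta)\,d\zeta.$$
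On the axis $\xi=0$, we set $r=0$ and $\Gamma=s$, so that $g_y(0,s)=\sigma(s)$. Everywhere,
$$\sigma(s-6r)\le g_y(\xi,s)\le\sigma(s+6r).\tag{7}$$

Thus $g_y(z)$ is jointly continuous. It is smooth off the axis, since the integral is a convolution. By (7), it is constant near each point of the axis outside $\{0\}\times E$. Hence it is smooth outside $\{0\}\times E$, with derivatives jointly continuous in $(y,z)$.

To obtain coercivity, take a smooth nondecreasing function $\beta$, with $\beta(u)=0$ for $u\le0$ and $\beta(u)=u^2$ for large $u$. Set
$$G_y(\xi,s)=g_y(\xi,s)+\beta(|\xi|-3)+\beta(|s|-8).$$
On the cylinder $Z=\{|\xi|\le3,\ |s|\le8\}$, we have $G_y=g_y$. Outside $Z$, the function $G_y$ does not depend on $y$.

**Proposition 4.1.** Each $G_y$ is inf-contractible and has minimum 0.

**Proof.** The value of the minimum follows from (7). Moving a point straight to its projection onto $Z$ leaves $g_y$ unchanged and does not increase $G_y$. Hence $[G_y<t]$ and $[g_y<t]$ have the same homotopy type. As $0\le g_y\le1$, it suffices to treat $[g_y<t]$ for $0<t\le1$.

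For fixed $\xi\ne0$, the function $g_y(\xi,\cdot)$ is nondecreasing up to $v-r$, nonincreasing on $[v-r,v+r]$, and nondecreasing afterward. Its values at $v-r$ and $v+r$ are $g^+(\xi)$ and $g^-(\xi)$ respectively, where
$$g^\pm(\xi)=\int\sigma(v\pm3r+r\zeta)\kappa(\zeta)\,d\zeta.$$
By (4), along each ray from the origin, $g^+$ is nondecreasing and $g^-$ is nonincreasing.

The set $[g_y<t]$ is the union of the open sets
$$A=\{(\xi,s):g_y(\xi,\cdot)<t\text{ on }(-\infty,s]\},$$
$$B=\{(\xi,s):\xi\ne0,\ g_y(\xi,\cdot)<t\text{ on the closed segment joining }s\text{ and }v+r\}.$$
The slices of $A$, $B$, and $A\cap B$ over $\xi$ are intervals. By (T3), these sets are homotopy equivalent to
$$\mathbb R^{n-1},\qquad\{\xi\ne0:g^-(\xi)<t\},\qquad\{\xi\ne0:g^+(\xi)<t\},$$
respectively. We apply (T3) again to the last two sets, now along rays.

The infimum of $g^-$ on the ray through $\theta$ is
$$g^-(2\theta)=\int\sigma(\chi(\theta)+\omega(\theta)-3+\zeta)\kappa(\zeta)\,d\zeta.$$
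This vanishes on $D$, is a nondecreasing function of the norm on $\mathbb R^d$, and equals 1 near $\infty$. Thus $B$ is homotopy equivalent to an open ball.

The infimum of $g^+$ on the same ray is its limit at the origin. This limit is $\sigma(F_y(\theta))$, because $\omega>0$ only where $F_y=1$. Thus $A\cap B$ is homotopy equivalent to $[\sigma\circ F_y<t]$. Proposition 3.1 and (T2) complete the proof. □

The next result shows that the contractions cannot be chosen continuously in $y$.

**Proposition 4.2.** There is a continuous map $J:Y\times S^4\to\mathbb R^n$ with the following properties:

(a) the function $(y,z)\mapsto G_y(z)$ vanishes on a neighborhood of $\{(y,J(y,x)):y\in Y,\ x\in S^4\}$;

(b) there is no homotopy $J_t$ from $J$ to a map independent of $x$ such that $G_y(J_t(y,x))<1$ for all $t,y,x$.

**Proof.** View $S^4$ as the suspension of the core $S^3$. For $x\in S^3$, let $\theta=e_{y_\emptyset}(x)\in T_0$. Then $v=0$ along the ray through $\theta$. With $r_0=1/50$, send the equatorial point $x$ to $(r_0\theta,r_0)$. Extend $J$ along the meridians as follows.

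- Southward, lower $s$ to $-1$, and then move $\xi$ radially to 0.
- Northward, keep $s=v+r$. Move $\xi$ radially to $2\theta$. Then, keeping $|\xi|=2$, move $\theta$ along a segment of $\mathbb R^d$ to the center of $D$.

The end points do not depend on $x$, so $J$ is well defined and continuous. These paths lie in $\operatorname{int}Z$. On the southern paths, $\Gamma+r\le4r_0$. On the northern paths, $\Gamma+r=v-2r<0$. Since $g_y=0$ wherever $\Gamma+r<1/4$, assertion (a) follows.

Let $\mathcal A,\mathcal B\subset Y\times\mathbb R^n$ be the open sets whose slices are the sets $A,B$ of the preceding proof, for the level 1. Their union is $\mathcal U=\{(y,z):g_y(z)<1\}$. On $\mathcal A\cap\mathcal B$, we have $\sigma(F_y(\theta))<1$, so $\theta\in T$. On $\mathcal U$, put
$$\lambda=\frac{\operatorname{dist}(\cdot,\mathcal B^c)}{\operatorname{dist}(\cdot,\mathcal A^c)+\operatorname{dist}(\cdot,\mathcal B^c)}.$$
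Define $\Pi:\mathcal U\to S^4$ by the suspension coordinates $[\pi(\theta),\lambda]$, where $\lambda=0$ is the south pole and $\lambda=1$ is the north pole. This map is well defined and continuous, since $0<\lambda<1$ exactly on $\mathcal A\cap\mathcal B$.

Consider $\Delta(y,x)=\Pi(y,J(y,x))$. The southern paths lie in $\mathcal A$, so $\Delta$ omits the north pole on the southern hemisphere. The northern paths lie in $\mathcal B$, so $\Delta$ omits the south pole on the northern hemisphere. On the equator, its $S^3$-coordinate is $\phi_{y_\emptyset}(x)$.

By (1) and the naturality of the Mayer–Vietoris boundary map,
$$\Delta^*\iota_4=\pm\,\eta_Y\times\iota_4,$$
where $\iota_4$ generates $\tilde K^0(S^4)$. Now
$$K^0(Y\times S^4)=K^0(Y)\oplus K^0(Y)\iota_4,$$
and $\eta_Y\ne0$ by Lemma 3.2. Hence $\Delta$ is not homotopic to a map which factors through $Y$. A homotopy as in (b) would stay in $\mathcal U$, and its composition with $\Pi$ would contradict this. □

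## 5. Smoothing and Nonexistence of Solvers

The properties obtained in Section 4 are preserved by homeomorphisms of $\mathbb R^n$ which depend continuously on $y$ and equal the identity outside a fixed compact set. We use this freedom to gain regularity.

**Proposition 5.1.** Let $0<\alpha<1$. There are homeomorphisms $V_y$ of $\mathbb R^n$, jointly continuous in $(y,z)$ and equal to the identity outside $Z$, such that the functions $f_y=G_y\circ V_y$ are uniformly bounded in $C^{n-1,\alpha}$ on each ball.

**Proof.** Set
$$Q=\{|\xi|\le1/50,\ 1/8\le s\le7/8\},\qquad L_i(\xi,s)=(\xi/5,\ell_is).$$
The sets $L_0Q$ and $L_1Q$ are disjoint and lie in $\operatorname{int}Q$.

*Step 1: Self-similarity.* On $Q$, we have $r=|\xi|$ and $[s-6r,s+6r]\subset[0,1]$. Hence $\Gamma(v,r,s)=\Gamma(\operatorname{tr}v,r,s)$ there, for every real $v$. We also have
$$\Gamma(v,r/5,\ell_is)=\ell_i\,\Gamma(\ell_i^{-1}v,r,s).$$
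The term $\omega$ disappears under the truncations, since it is positive only where $F_{y,r}=1$. Thus (5) and (6) give
$$G_y\big((r/5)h_i\theta,\ \ell_is\big)=\tfrac12\big(i+G_{y^i}(r\theta,s)\big),\qquad(r\theta,s)\in Q.\tag{8}$$

*Step 2: Removal of the maps $h_i$.* Let $R=[0,1/50]\times[1/8,7/8]$, viewed in the half-plane of pairs $q=(|\xi|,s)$. The maps $L_i$ also act on this half-plane. Choose smooth functions $\lambda_0,\lambda_1$ with values in $[0,1]$ and disjoint compact supports in the relative interior of $R$, such that $\lambda_i=1$ near $L_iR$.

Lemma 3.3 gives isotopies $h_i^t$ from the identity to $h_i$. For $q\notin\{0\}\times E$, define a diffeomorphism $u_y(q)$ of $S^d$ by
$$u_y(q)=h_0^{\lambda_0(q)}h_1^{\lambda_1(q)}\quad(q\notin L_0R\cup L_1R),\qquad u_y(L_iq)=h_i\,u_{y^i}(q)\quad(q\in R).$$
The recursion terminates. Its pieces fit smoothly, because $u_{y^i}(q)$ is the identity near the relative boundary of $R$. Put
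$$U_y(\xi,s)=\big(|\xi|\,u_y(|\xi|,s)(\xi/|\xi|),\ s\big),\qquad U_y(0,s)=(0,s).$$

These maps preserve $|\xi|$ and $s$, are diffeomorphisms off the axis, and equal the identity outside $Q$. They form a continuous family of homeomorphisms. By (7), $\bar G_y=G_y\circ U_y$ is still constant near the points of the axis outside $\{0\}\times E$. Hence it is smooth outside $\{0\}\times E$, with jointly continuous derivatives. Equation (8) becomes
$$\bar G_y\circ L_i=\tfrac12(i+\bar G_{y^i})\quad\text{on }Q.\tag{9}$$

*Step 3: Packing.* Let $m=2^l$. The interior of $Q$ contains $m$ disjoint homothetic copies $M_wQ$ of ratio $\rho=c_0m^{-1/n}$, where $c_0\in(0,1)$ depends only on $Q$. We index them by the words $w$ of length $l$. Define $\gamma$ by $\rho^\gamma=1/m$. For $l$ large,
$$n-1+\alpha\le\gamma<n.$$

There is a diffeomorphism $\Psi$, supported in $\operatorname{int}Q$, which equals $L_wM_w^{-1}$ near each $M_wQ$. To obtain it, shrink the copies, translate them without collisions, expand them, and extend this isotopy. Define
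$$\Phi=\Psi\quad\text{outside }\bigcup_wM_wQ,\qquad\Phi\circ M_w=L_w\circ\Phi\quad\text{on }Q.$$
Let $E'$ be the Cantor set generated by the maps $M_w$. These rules define a diffeomorphism from the complement of $E'$ onto the complement of $\{0\}\times E$. The diameters of the nested copies tend to zero on both sides, so it extends to a homeomorphism of $\mathbb R^n$.

Put $V_y=U_y\circ\Phi$. By (9),
$$f_y\circ M_w=\text{constant}+\rho^\gamma f_{y^w}\quad\text{on }Q.\tag{10}$$

*Step 4: Estimates.* The closure $Q_0$ of $Q\setminus\bigcup_wM_wQ$ is compact and disjoint from $E'$. Since $Y$ is compact, the derivatives of $f_y$ of each order are bounded on $Q_0$, uniformly in $y$.

Every $z\in Q\setminus E'$ lies in the image of $Q_0$ under a composition of some number $j\ge0$ of maps $M_w$. Its distance $\delta(z)$ to $E'$ is then comparable to $\rho^j$. By (10),
$$|D^kf_y(z)|\le C\,\delta(z)^{\gamma-k},\qquad1\le k\le n,\tag{11}$$
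where $C$ denotes constants independent of $y$ and $z$.

Let $z_0\in E'$ and $z\in Q\setminus\{z_0\}$. Take the smallest nested copy of $Q$ containing both points, and let $\rho^j$ be its ratio. The oscillation of $f_y$ on this copy is at most $\rho^{j\gamma}$, while $|z-z_0|\ge\rho^{j+1}\operatorname{dist}(E',\partial Q)$. Therefore
$$|f_y(z)-f_y(z_0)|\le C|z-z_0|^\gamma.\tag{12}$$
Since $\gamma>n-1$, induction on the order, using (11) and (12), shows that $f_y$ is $C^{n-1}$. Its derivatives of orders $1,\dots,n-1$ vanish on $E'$.

Finally, for $z,z'\in Q$,
$$|D^{n-1}f_y(z)-D^{n-1}f_y(z')|\le C|z-z'|^{\gamma-n+1}.$$
If $|z-z'|\le\delta(z)/2$, this follows from (11) with $k=n$ along the segment. Otherwise, it follows from (11) with $k=n-1$ at the two points. Away from $E'$, all derivatives are locally bounded uniformly in $y$, so the proof is complete. □

We can now prove the main result.

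**Theorem 5.1.** Let $n\ge14$ and $0<\alpha<1$. There is a compact admissible family $\mathcal F$ of class $C^{n-1,\alpha}$ on $\mathbb R^n$ which has no continuous 1-solver.

**Proof.** Take $f_y$ from Proposition 5.1 and replace $J(y,x)$ by $V_y^{-1}J(y,x)$. Propositions 4.1 and 4.2 then hold for $f_y$. By compactness, there is $\delta>0$ such that $f_y$ vanishes on the ball of radius $\delta$ about $J(y,x)$, for all $y$ and $x$.

Let
$$\beta_0(z)=\exp\big(-|z|^2/(\delta^2-|z|^2)\big)\quad\text{for }|z|<\delta,$$
and let $\beta_0=0$ elsewhere. Let $\mathcal F$ consist of the functions
$$f_{y,x,\lambda}=f_y-\lambda\,\beta_0(\,\cdot-J(y,x)),\qquad(y,x,\lambda)\in Y\times S^4\times[0,1].$$
The minimum of $f_{y,x,\lambda}$ is $-\lambda$. Its strict sublevel sets are balls for $-\lambda<t\le0$, and they are those of $f_y$ for $t>0$. Thus $\mathcal F$ is compact and admissible of class $C^{n-1,\alpha}$.

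Suppose that $p$ is a continuous 1-solver, and put $p_\lambda(y,x)=p(f_{y,x,\lambda})$. Since $[f_{y,x,\lambda}<1]=[f_y<1]$, we have
$$f_y(p_\lambda(y,x))<1,\qquad0\le\lambda\le1.$$
The map $p_0(y,x)=p(f_y)$ does not depend on $x$. At the other end, $f_{y,x,1}(p_1(y,x))<0$, so $|p_1(y,x)-J(y,x)|<\delta$. Hence $f_y$ vanishes on the segment joining these two points.

Following these segments, and then letting $\lambda$ decrease to 0, gives a homotopy excluded by Proposition 4.2(b). □

Theorems 2.1 and 5.1 determine the threshold.

**Corollary 5.1.** Let $n\ge14$, let $k\ge0$ be an integer, and let $0<\alpha\le1$. The following assertions are equivalent:

(a) every admissible family of class $C^{k,\alpha}$ on $\mathbb R^n$ has a continuous $\epsilon$-solver for each $\epsilon>0$;

(b) every such family has a Lipschitzian $\epsilon$-solver for each $\epsilon>0$;

(c) $k+\alpha\ge n$.

The obstruction also affects families in which each problem is well conditioned.

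**Corollary 5.2.** Let $n\ge14$ and $0<\alpha<1$. There is an admissible family $\mathcal F_0$ of class $C^{n-1,\alpha}$ on $\mathbb R^n$ with the following properties:

(a) each $f\in\mathcal F_0$ has a unique minimizer $z_f$, and $f(z)\ge m_f+c_f|z-z_f|^2$ for some $c_f>0$ and all $z$;

(b) no $1/2$-solver on $\mathcal F_0$ is uniformly continuous.

**Proof.** Take the functions $f_{y,x,\lambda}$ with $\lambda>0$. Assertion (a) follows from the choices of $\beta_0$ and $\beta$. This family is dense in $\mathcal F$. A uniformly continuous $1/2$-solver on it would extend to a continuous 1-solver on $\mathcal F$. □

By (a), Corollary 3.2 of Ref. 3 applies at every $f\in\mathcal F_0$, and the exact solution map is pointwise Hölderian with exponent $1/2$. By (b), allowing a fixed error of $1/2$ in the value does not give a common modulus of continuity, whatever point is selected.

**Remark 5.1.** Strengthening contractibility to a condition on the homeomorphism type does not help. For $f\in\mathcal F$, consider $f(z)+u^2$ on $\mathbb R^n\times\mathbb R$. Each nonempty strict sublevel set is homeomorphic to $U\times\mathbb R$, with $U\subset\mathbb R^n$ open and contractible. By a theorem of Stallings (Ref. 11), such a product is homeomorphic to $\mathbb R^{n+1}$ when $n\ge4$. This family still has no continuous 1-solver, since the first component of one would be a 1-solver on $\mathcal F$.

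## 6. Conclusions

Connectedness of sublevel sets can replace convexity in pointwise estimates at a well-conditioned problem. For the continuous selection of approximate minimizers, even contractibility cannot replace it without further assumptions. For admissible families in dimension $n\ge14$, the weakest Hölder class which suffices is exactly $C^{n-1,1}$.

By Ref. 4, the family in Theorem 5.1 is necessarily infinite dimensional, and each of its finite-dimensional compact subfamilies has continuous solvers for every tolerance.

Two questions remain open here. The bound 14 comes from our embeddings, and we have not determined the threshold for $2\le n\le13$. The constants $c_f$ in Corollary 5.2 are not bounded away from zero, and we do not know whether a counterexample with nonunique minimizers can have a common conditioning modulus.
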